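# A Condition Number Theorem for Pejorative Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple roots can be recovered from inexact data by locating the most singular structure-preserving manifold near the data and projecting onto it. We determine, up to a polylogarithmic factor, how many correct digits this requires. For a polynomial of degree $n$, let $\delta$ be the distance to the other multiplicity structures of equal or higher codimension. The structure-preserving condition number and $1/\delta$ bound each other with exponents polylogarithmic in $n$. A deterministic polynomial-time algorithm recovers all multiplicities from $O(\log^4 n\,\log(n/\delta))$ digits. Corresponding results hold for the Jordan Canonical Form of every nonderogatory matrix. The manifolds of equal codimension cannot be left out: a problem can be ill-conditioned by a factor $\exp(n^{1/17})$ on its own manifold while every more singular manifold is at inverse polynomial distance.

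## 1 Introduction

Rounding the coefficients of a polynomial splits its multiple roots, and rounding the entries of a matrix destroys its Jordan blocks. Kahan [9] observed that these objects nevertheless have finite condition numbers along the "pejorative manifolds" on which the multiplicities are constant. Zeng [15] developed this observation into a general regularization with two stages. Stage I selects the manifold of highest codimension within a tolerance of the data. Stage II solves a least squares problem on that manifold. His Tubular Neighborhood Theorem makes the outcome well-posed when the data error is small enough. It gives no size for the neighborhood, and the execution of Stage I is left aside.

How small is small enough, and can the manifold then be found efficiently? There is one evident limit. Let $\delta(p)$ be the distance from a polynomial $p$ of degree $n$ and unit norm to the other manifolds whose codimension is at least that of its own. If the error exceeds $\delta(p)$, the data may lie exactly on a competing manifold. So about $\log(1/\delta(p))$ correct digits are necessary.

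In this paper we prove that this limit is nearly attained for every polynomial. If $\kappa(p)$ is the condition number of the roots along the manifold of $p$, then

$$\kappa(p)\le \big(n/\delta(p)\big)^{C\log^4 n}\qquad\text{and}\qquad 1/\delta(p)\le \big(n\,\kappa(p)\big)^{C\log^2 n}.$$

Data with error at most $(\delta(p)/n)^{C\log^4 n}$ have a unique projection onto the manifold. From such data, the multiplicities and roots can be computed in polynomial time (Theorem 2). Nothing is assumed about the number, position or multiplicities of the roots. Theorem 3 gives the condition estimates and the algorithm for nonderogatory matrices.

Kahan's principle, as summarized in [14, §1], is that multiple roots are sensitive along their manifold only near a manifold of *higher* multiplicities. For fixed $n$ this follows from compactness. We show that it has no polynomial or quasi-polynomial form, either for roots or for eigenvalues (Theorem 4). Our first inequality is the corrected principle: manifolds of the *same* codimension must be counted too.

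The classical relations between condition and distance concern mainly a simple root or eigenvalue, or one multiple root or eigenvalue at a time [4, 9, 13]. The condition number for a whole multiplicity structure was introduced in [14], and we use its projective version. The algorithms of [14, 16] come with local convergence theory but no explicit error threshold for identifying the structure. The bit complexity of the Jordan form is known for exact input [5]. Schur forms can be computed with logarithmic precision [3], but they do not reveal the Jordan structure. General lower bounds for tubular radii appear in [11]. The closest quantitative work is on Prony systems [1, 2], where errors are governed by moment-preserving deformations and the exponents grow with the size of a cluster.

Our main tool is a moment-preserving deformation that keeps the weights integral. One step in its construction is the pigeonhole argument from the Prouhet–Tarry–Escott problem [7]. The algorithm combines two known ideas, the use of the logarithmic derivative [10] and Loewner pencils [12]. What is new there is the guarantee.

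## 2 Preliminaries

The space of polynomials of degree at most $n$ is $\mathbb P_n$, and $D(z,r)$ is a closed disc. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants, which may change between occurrences. Throughout, $\nu\ge\max(n,\nu_0)$ is an integer, $\nu_0$ is a large absolute constant, and $L=\log\nu$. Both case studies will be reduced to the following model.

**Definition 1 (Weighted Polynomial).** Let $\chi=\prod_{j=1}^k(x-z_j)^{\ell_j}$ have degree $n$ and distinct roots $z_j\in D(0,1)$. A *weight* for $\chi$ is a function $N:\mathbb C\to(0,\infty)$ such that, with $u=|\chi|/N$,

1. $|\log N(x)-\log N(y)|\le\nu|x-y|$ for all $x,y$;
2. $u\le6$ on $D(0,5)$, and $u\ge1/4$ for $2\le|x|\le5$.

We write $\|h\|_N=\max_{D(0,5)}|h|/N$.

A *rival* of $\chi$ is a monic polynomial of degree $n$ with at most $k$ distinct roots and a different multiset of multiplicities. Let $\delta$ be the minimum of $1$ and the $\|\cdot\|_N$-distance from $\chi$ to its rivals. Let $\kappa\ge1$ be the least number such that

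$$\max_j|w_j|\le\kappa\,\Big\|\chi\sum_j\frac{\ell_jw_j}{x-z_j}\Big\|_N\qquad\text{for all }w\in\mathbb C^k .$$

Let $\Gamma$ be the square grid of mesh $\nu^{-3}$ in $[-3,3]^2\subset\mathbb C$. A disc $D(z,R)$ centered at a root, with $1/\nu\le R\le1$, is called *$\varepsilon$-admissible* if either $R=1/\nu$ or $u\le\varepsilon$ on the disc.

**Lemma 1.** *Let $h\in\mathbb P_n$.*

*(a) $\|h\|_N\le C\max_\Gamma|h|/N$.*

*(b) Let $D(z,R)$ be $\varepsilon$-admissible. Suppose $|h|\le t|\chi|$ for $|x-z|\ge R$, and $|h|\le B|\chi|$ at distance at least $\nu^{-3}$ from the roots. Then $\|h\|_N\le C(t+B\varepsilon)$. If $R=1/\nu$, the first assumption alone gives $\|h\|_N\le Ct$.*

**Proof.** The maximum principle for $h/\chi$ on $|x|\ge2$ gives $\|h\|_N\le24\max_{D(0,2)}|h|/N$. Cauchy's estimate gives $|h'|\le e\nu\|h\|_NN$ on $D(0,9/2)$. Hence $\|h\|_N\le C\max_\Gamma|h|/N+C\nu^{-2}\|h\|_N$, which proves (a).

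The weight varies by a bounded factor on sets of diameter at most $2/\nu$. If $R=1/\nu$, apply the maximum principle to $h$ on $D(z,R)$. Otherwise $|h|/N\le\max(6t,B\varepsilon)$ outside the open $\nu^{-3}$-neighborhood of the roots. Each component of that neighborhood has diameter at most $2\nu^{-2}$, and we apply the maximum principle there. ∎

## 3 Exchanging multiplicities

In any large cluster of roots, some multiplicities can be changed without changing the first many power sums. No separation of the roots is needed.

**Lemma 2 (Exchange Lemma).** *Let $M=\lceil C_0L^2\rceil$ for a large absolute constant $C_0$. Let $z_1,\dots,z_K\in D(0,r)$ be distinct, with $K>M$, and let $\ell_j$ be positive integers of sum at most $n$. Then there are an integer $m\ge cK/M$, a nonzero $\mu\in\{-1,0,1\}^K$ with at most $M$ nonzero entries, and $w\in\mathbb C^K$ such that*

$$\sum_j(\ell_j+\mu_j)(z_j+w_j)^t=\sum_j\ell_jz_j^t\qquad(0\le t\le m).\tag{1}$$

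*Moreover $|w_j|\le r\nu^{-10}$ and $\mu_jw_j=0$ for all $j$, and $\sum_j\ell_j\mu_j\ge0$.*

**Proof.** *Step 1: choosing the points that move.* Let $\rho_j$ be the least radius for which $D(z_j,\rho_j)$ contains at least $M+1$ of the points. Then $0<\rho_j\le 2r$ and $|\rho_i-\rho_j|\le|z_i-z_j|$. The *scale* of $z_j$ is the power of two $s_j$ with $s_j\le\rho_j<2s_j$.

Choose a residue class of $\log_2s_j$ modulo $20$ that contains at least $K/20$ points. For each scale $s$ in this class, choose a maximal set of points of scale $s$ with mutual distances greater than $30s$. Call the chosen points *candidates*. A disc of radius $s/3$ contains at most $M$ points of scale $s$, so there are at least $cK/M$ candidates.

Examine the candidates in order of increasing scale. *Accept* a candidate $z$ of scale $s$ if the previously accepted points in $D(z,11s)$ can be covered by one disc of radius $s/100$. Otherwise reject it.

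We claim that at least half are accepted. Let $b(s)$ be the least number of discs of radius $s/100$ covering the accepted points of scale less than $s$, and fix such a cover. For each rejected $z$ of scale $s$, at least two covering discs meet $D(z,11s)$. They can all be replaced by $D(z,12s)$, and no covering disc is involved for two different $z$. Therefore

$$b(2^{20}s)\le b(s)-\#\{\text{rejected at scale }s\}+\#\{\text{accepted at scale }s\}.$$

Since $b$ starts at zero and stays nonnegative, the claim follows. Let $S$ index the accepted points, so that $m=|S|\ge cK/M$. Separation within a scale and the Lipschitz property of $\rho$ give

$$|z_i-z_j|\ge0.99\max(s_i,s_j)\qquad(i\ne j\text{ in }S).\tag{2}$$

*Step 2: finding a disc where all their interpolation polynomials are small.* Put $f=\prod_{j\in S}(x-z_j)$ and $D_j=D(z_j,s_j/10)$. These discs are disjoint. Let $v$ be the minimum of $|f|$ over their boundaries, attained on $\partial D_a$, and write $s=s_a$. By the minimum principle, $|f|\ge v$ outside the discs.

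Any $D_j$ with $j\ne a$ that meets $D(z_a,10s)$ has smaller scale and has its center in $D(z_a,11s)$. By the acceptance rule and (2), all such $D_j$ lie in one disc $D'$ of radius $s/50$, at distance at least $0.9s$ from $z_a$. Take $D'$ empty if there are none. The function

$$\log\Big|\frac{10s\,f(x)}{v\,(x-z_a)}\Big|$$

is harmonic in the interior of $D(z_a,10s)\setminus D'$. It is nonnegative outside $D_a$, hence inside $D_a$ too, and it equals $\log100$ at a point of $\partial D_a$. The points of $D(z_a,8s)$ at distance at least $s/2$ from $D'$ form a connected set. Harnack's inequality bounds the function by $C$ on this set.

One of the circles $|x-z_a|=5s$ and $|x-z_a|=8s$ is at distance at least $s$ from $D'$, and hence from every accepted point. On that circle, $|f/(x-z_i)|\le Cv/s$ for all $i\in S$. By the maximum principle, the polynomials

$$F_i(x)=\frac1v\int_{z_a}^x\frac{f(y)}{y-z_i}\,dy\qquad(i\in S)$$

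satisfy $|F_i|\le C$ on $D(z_a,5s)$. Together with $1$ they span $\mathbb P_m$.

*Step 3: choosing $\mu$.* There is a set $T$ of $M$ indices outside $S$ whose points lie in $D(z_a,5s/2)$. This is clear if $D(z_a,2s)$ contains no other accepted point. Otherwise $D'\subset D(z_a,2.04s)$. In that case take an accepted point $z_b$ of least scale in $D(z_a,3s)$. It lies in $D'$, and $D(z_b,2s_b)$ contains no other accepted point, so this disc supplies $T$.

For $j\in T$ put $\xi_j=(z_j-z_a)/(5s)$, so that $|\xi_j|\le1/2$. Let $t_0=\lceil20L\rceil$. The $2^M$ vectors

$$\Big(\sum_{j\in I}\xi_j^t\Big)_{0\le t\le t_0},\qquad I\subset T,$$

have entries of modulus at most $\nu$. They fall into $e^{O(L^2)}$ cubes of side $\nu^{-12}$. For large $C_0$, two of them share a cube. Let $\mu$ be the difference of the two indicator vectors, with its sign chosen so that $\sum\ell_j\mu_j\ge0$. The entry $t=0$ gives $\sum\mu_j=0$. The Taylor coefficients of $F_i$ in the variable $\xi$ are bounded by $C$. Hence $\sigma_i=\sum_j\mu_jF_i(z_j)$ satisfies

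$$|\sigma_i|\le C(t_0\nu^{-12}+\nu2^{-t_0})\le\nu^{-10}.$$

*Step 4: removing the error.* For $j\in S$ put $\lambda_j=v/f'(z_j)$. The minimum principle for $f/(x-z_j)$ on $D_j$ gives $|\lambda_j|\le s_j/10$. By (2),

$$f(z_j+\lambda_j\zeta)=v\zeta\,(1+O(n|\zeta|))\qquad(|\zeta|\le1/n).$$

So the derivative of $F_i(z_j+\lambda_j\zeta)$ in $\zeta$ is $1+O(n|\zeta|)$ if $i=j$, and $O(|\zeta|)$ otherwise. Set $w_j=\lambda_j\zeta_j$ for $j\in S$ and $w_j=0$ otherwise. In the basis $1,F_i$, the equations (1) become

$$\ell_i\zeta_i+E_i(\zeta)=-\sigma_i\quad(i\in S),\qquad|E_i(\zeta)|\le Cn^2\|\zeta\|_\infty^2 .$$

The map $\zeta\mapsto(-(\sigma_i+E_i(\zeta))/\ell_i)_i$ sends the polydisc $\|\zeta\|_\infty\le2\nu^{-10}$ into itself. Brouwer's theorem gives a solution, and $|w_j|\le r\nu^{-10}$. ∎

**Definition 2.** The polynomial $\chi$ is *$H$-sparse* if, for every $e^{-H}$-admissible disc $D(z,R)$ and every $0<r\le R/4$, the number $K$ of distinct roots in $D(z,r)$ satisfies $(K-1)\log(R/r)\le H$.

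**Lemma 3.** *The polynomial $\chi$ is $H$-sparse for $H=CL^2\log(\nu/\delta)$, and also for $H=C\log(\nu\kappa)$.*

**Proof.** Put $a=\log(\nu/\delta)\ge L$. Suppose two roots are at distance $d\le\nu^{-3}$. Moving one of them, $z_j$, onto the other gives a rival $\chi Q$ with $|Q-1|\le C\nu^2d$ for $|x-z_j|\ge1/\nu$. By Lemma 1(b), $\delta\le C\nu^2d$. Thus distinct roots are always at least $\delta\nu^{-3}$ apart. For $K\le M$ this gives $(K-1)\log(R/r)\le4Ma$.

For $K>M$, apply Lemma 2 to the roots in $D(z,r)$, and write the new polynomial as $\chi Q$. It is a rival, because either it has fewer distinct roots or the sum of its squared multiplicities is larger. By (1),

$$|\log Q|\le2n\sum_{t>m}(2r/R)^t\le4n(r/R)^{m/2}\qquad(|x-z|\ge R).$$

Also $Q=\prod(x-z_j)^{\mu_j}\prod(1-w_j/(x-z_j))^{\ell_j}$. Pairing the entries $1$ and $-1$ of $\mu$ shows that $|Q-1|\le\nu^{2M}$ at distance at least $\nu^{-3}$ from the roots. Lemma 1(b) yields

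$$\delta\le C\big(\nu(r/R)^{m/2}+\nu^{2M}e^{-H}\big),$$

an inequality that is trivial if $4n(r/R)^{m/2}>1$. When $H$ is a large multiple of $L^2a$, the second term contributes at most $\delta/2$. Then $m\log(R/r)\le Ca$, so $K\log(R/r)\le CMa$. This proves the first assertion.

For the second, choose coefficients $c_j$ on the $K$ roots with $\max|c_j|=1$ and $\sum c_j(z_j-z)^t=0$ for $0\le t\le K-2$. Then

$$g(x)=\sum_j\frac{c_j}{x-z_j}=\sum_j\frac{c_j}{x-z_j}\Big(\frac{z_j-z}{x-z}\Big)^{K-1}.\tag{3}$$

Apply Lemma 1(b) to $\chi g$, and take $w_j=c_j/\ell_j$ in the definition of $\kappa$. We get

$$(\nu\kappa)^{-1}\le C\big(\nu^2(r/R)^{K-1}+\nu^4e^{-H}\big),$$

and the assertion follows. ∎

## 4 The residue problem

Sparsity is a local condition. We now show that it has a global consequence: a rational function with simple poles at the roots is stably determined by its values where $u$ is not small.

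**Lemma 4.** *Let $\chi$ be $H$-sparse with $H\ge L$, and put $\gamma=e^{-CL^2H}$. Then distinct roots are at least $\gamma$ apart, and every $g=\sum_jc_j/(x-z_j)$ satisfies*

$$\gamma\,\|(c_j)\|_2\le\max\{|g(y)|:\ y\in\Gamma,\ u(y)\ge\gamma\}.\tag{4}$$

**Proof.** The separation follows from Definition 2 with $R=1/\nu$. For (4), divide $[-3,3]^2$ into *blocks* of side $1/\nu$. Each block consists of $\nu^4$ grid cells. We use the following observation twice.

$(*)$ *If a rational function $h$ of degree at most $n$ has $|h|\le1$ at half or more of the grid points of a block, then $|h|\le1$ on some entire cell of that block.*

Indeed, at least $\nu^4/8$ cells have a vertex where $|h|\le1$. On each grid line, the equation $|h|=1$ holds identically or at no more than $2n$ points. So only $O(n\nu^2)$ cells contain a pole, or have boundary points of both kinds $|h|\le1$ and $|h|>1$. The maximum principle on a remaining cell proves $(*)$.

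Put $\varepsilon=e^{-C_1LH}$ with $C_1$ large. Call a block *bright* if $u\ge\varepsilon$ at half or more of its grid points, and *dark* otherwise. In a dark block, $(*)$ applied to a multiple of $\chi$ gives a cell on which $u\le C\varepsilon$. Apply the three circles theorem about its center, with radii $\nu^{-3}/2$, $2/\nu$ and $4/\nu$. This gives

$$u\le C\varepsilon^{c/L}\le e^{-H}\qquad\text{on every dark block.}\tag{5}$$

Assume that $g\neq0$ and that $|g|\le1$ at the grid points where $u\ge\varepsilon$. It suffices to prove $\log|c_i|\le CL^2H$ for every $i$. From now on we use only indices with $c_j\ne0$.

In each bright block choose a cell where $|g|\le1$. Let $d(x)$ be the distance from $x$ to the set of centers of these cells. Blocks meeting $|x|=5/2$ are bright, so $\nu^{-3}/2<d(z_j)\le3$. If $d(z_j)>3/\nu$, then $D(z_j,d(z_j)/3)$ meets only dark blocks. By (5), the disc about $z_j$ of radius $\max(d(z_j)/3,1/\nu)$ is therefore $e^{-H}$-admissible. Consequently, if $D(z_j,r)$ contains $K$ distinct roots and $r\le d(z_j)/12$, then

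$$(K-1)\log\frac{d(z_j)}{3r}\le H.\tag{6}$$

Put $r_j=d(z_j)/30$. If $D(z_i,r_i)$ and $D(z_j,r_j)$ meet, then $|z_i-z_j|\le d(z_i)/12$. By (6), any point $x$ lies in at most $2H$ of these discs. Each disc containing $x$ has $r_j\ge d(x)/31$.

Let $\varphi_j(x)$ be the area average of $\log|x-y|$ over $y\in D(z_j,r_j)$. Its Laplacian is $2/r_j^2$ on that disc and zero elsewhere, and

$$\log|x-z_j|\le\varphi_j(x)\le\log\max(r_j,|x-z_j|).$$

Define

$$\Phi=\log\Big|g\prod_j(x-z_j)\Big|-\sum_j\varphi_j .$$

Then $\Phi\le\log|g|$. As a distribution, $\Delta\Phi\ge-CHd^{-2}\mathbf 1_{\{d<4\}}$.

Away from the chosen centers, the function $t=\log^+(4/d)$ is a maximum of finitely many harmonic functions. Where $d<4$, it has $|\nabla t|=1/d$ almost everywhere. Thus $\Delta(t^2)\ge2d^{-2}\mathbf 1_{\{d<4\}}$, and $\Phi+CHt^2$ is subharmonic on $\{d>\nu^{-3}/2\}$. This function tends to $-\infty$ at infinity. It is at most $CHL^2$ on the boundary, since the boundary lies in the chosen cells. Hence $\Phi(z_i)\le CHL^2$, and

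$$\log|c_i|\le CHL^2+\sum_{j\ne i}\log^+\frac{r_j}{|z_i-z_j|}.$$

A nonzero term has $|z_i-z_j|\le r_j\le d(z_i)/29$. By (6), the $q$-th nearest such root contributes at most $H/q$. So the sum is $O(HL)$. ∎

## 5 Condition Number Theorem

The input to the algorithm consists of $\nu$, a monic polynomial $\tilde\chi$ of degree $n$, a bound $\eta\ge\|\tilde\chi-\chi\|_N$, and values $\tilde N(y)$ within a factor $4$ of $N(y)$ for $y\in\Gamma$. Fix a large absolute constant $B$. Let $\theta$ be the power of two in $(\eta^{1/B}/2,\eta^{1/B}]$, and put $\tilde\psi=\tilde\chi'/\tilde\chi$.

**Stage I.**

1. On $Y=\{y\in\Gamma:|\tilde\chi(y)|\ge\theta^2\tilde N(y)\}$, form the matrices
$$\tilde{\mathcal L}_t(y,y')=-\frac{y^t\tilde\psi(y)-y'^t\tilde\psi(y')}{y-y'}\qquad(t=0,1),$$
using derivatives on the diagonal. Let $k$ be the number of singular values of $\tilde{\mathcal L}_0$ above $\theta^2/2$.
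2. From approximate leading singular vectors, form matrices $U_1,U_2$ with $k$ columns, norms at most $2$, and $\sigma_{\min}(U_1^{\mathsf H}\tilde{\mathcal L}_0U_2)\ge\theta^2/4$. Compute the eigenvalues $\hat z_j$ of $(U_1^{\mathsf H}\tilde{\mathcal L}_1U_2)(U_1^{\mathsf H}\tilde{\mathcal L}_0U_2)^{-1}$.
3. Solve $\sum_j\lambda_j/(y-\hat z_j)=\tilde\psi(y)$, $y\in Y$, by least squares. Round the $\lambda_j$ to integers $\ell_j$.

**Stage II.** Put $G(z)=\prod_j(x-z_j)^{\ell_j}$. Starting from $\hat z$, take one Gauss–Newton step for $G(z)=\tilde\chi$ in the norm $(\sum_\Gamma|h/\tilde N|^2)^{1/2}$.

**Lemma 5.** *Suppose the conclusions of Lemma 4 hold with $\gamma\le1/\nu$, and let $\eta\le\gamma^B$.*

*(a) $\kappa\le\gamma^{-2}$.*

*(b) The algorithm returns the multiplicities of $\chi$, and its roots within $\nu^C\kappa\eta$. On rational input its bit complexity is polynomial in $\nu$ and the input length.*

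*(c) If $\tilde\chi$ has at most $k$ distinct roots, then $\tilde\chi=G(z')$ with $\|z'-z\|_\infty\le\sqrt\eta$. In particular $\delta\ge\gamma^B$.*

**Proof.** If $\|\chi g\|_N\le1$, then $|g|\le1/\gamma$ at grid points where $u\ge\gamma$. So (4) gives (a).

We have $\theta\le\gamma\le1/\nu$. The exponents $O(1)$ below do not depend on $B$, which is chosen last.

The set $Y$ contains every grid point with $u\ge\gamma$, and $u\ge\theta^2/8$ on $Y$. By the bound on $\chi'$ in the proof of Lemma 1, $u\ge\theta^3$ within distance $\theta^4$ of $Y$. Let $\mathcal L_t$ be the matrices formed from $\psi=\chi'/\chi$. Cauchy's estimates for $\log(\tilde\chi/\chi)$ show that $\tilde\psi-\psi$ on $Y$ and $\tilde{\mathcal L}_t-\mathcal L_t$ have norm at most $\eta\theta^{-O(1)}$.

Since $\psi=\sum\ell_j/(x-z_j)$, we have

$$\mathcal L_t=V\operatorname{diag}(\ell_jz_j^t)V^{\mathsf T},\qquad V=\big[(y-z_j)^{-1}\big]_{y\in Y,\ j\le k}.\tag{7}$$

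Here $\|V\|\le\theta^{-O(1)}$, and $\sigma_{\min}(V)\ge\theta$ by (4). Thus $\mathcal L_0$ has rank $k$ and $\sigma_k(\mathcal L_0)\ge\theta^2$. So step 1 finds the correct $k$, and the matrices in step 2 exist.

Put $X=U_1^{\mathsf H}V$. Since $\sigma_{\min}(U_1^{\mathsf H}\mathcal L_0U_2)\ge\theta^2/8$, formula (7) gives $\|X\|\,\|X^{-1}\|\le\theta^{-O(1)}$. It also gives

$$(U_1^{\mathsf H}\mathcal L_1U_2)(U_1^{\mathsf H}\mathcal L_0U_2)^{-1}=X\operatorname{diag}(z_j)X^{-1}.$$

By the Bauer–Fike theorem and the separation of the roots, after relabeling,

$$|\hat z_j-z_j|\le\eta\theta^{-O(1)}\le\sqrt\eta .$$

The system in step 3 is a perturbation of $V\ell=\psi|_Y$ of size $\eta\theta^{-O(1)}$. Hence rounding gives the true multiplicities.

By Lemma 1(a), the norm in Stage II is within a factor $\nu^{O(1)}$ of $\|\cdot\|_N$. If $\|z'-z\|_\infty\le\nu^{-4}$, then $|G(z')|\le e|\chi|$ at distance at least $\nu^{-3}$ from the roots. As in Lemma 1, this gives $\|G(z')\|_N\le C$. So the first two derivatives of $G$ near $z$ are at most $\nu^{O(1)}$. By (a), it follows that $\|G'(\hat z)^\dagger\|\le\nu^{O(1)}\kappa$. The error after the Gauss–Newton step is

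$$G'(\hat z)^\dagger\big(\tilde\chi-G(\hat z)-G'(\hat z)(z-\hat z)\big),$$

whose norm is at most $\nu^{O(1)}\kappa(\eta+\|\hat z-z\|_\infty^2)\le\nu^{O(1)}\kappa\eta$.

The singular value and eigenvalue computations need only $O(\log(1/\eta))$ correct bits, on matrices of size $\nu^{O(1)}$. Everything else is rational arithmetic. This proves (b).

If $\tilde\chi$ has at most $k$ distinct roots, then (7) also holds for $\tilde\chi$. Since $\tilde{\mathcal L}_0$ has rank at least $k$, there are exactly $k$ distinct roots. Performed exactly, steps 2 and 3 then return the roots and multiplicities of $\tilde\chi$. Together with the preceding estimates, this proves (c). ∎

**Theorem 1 (Condition Number Theorem).** *For every weighted polynomial,*

$$\kappa\le(\nu/\delta)^{CL^4}\qquad\text{and}\qquad1/\delta\le(\nu\kappa)^{CL^2}.$$

*If $\eta\le(\delta/\nu)^{CL^4}$ or $\eta\le(\nu\kappa)^{-CL^2}$, the algorithm returns the exact multiplicities, and the roots within $\nu^C\kappa\eta$, in polynomial time.*

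**Proof.** Use each value of $H$ from Lemma 3 in Lemma 4, and apply Lemma 5. ∎

## 6 Case studies

### 6.1 The root-finding problem

Give $\mathbb P_n$ the coefficient $2$-norm $\|\cdot\|$, as in [15], and let $\|\cdot\|_\infty$ be the maximum modulus on the unit circle. A nonzero element has $n$ roots on the Riemann sphere, a drop in degree being a root at infinity. Distances between roots are chordal.

Let $p$ have unit norm and lie on the factorization manifold $\mathcal F_\ell$ with multiplicities $\ell_1,\dots,\ell_k$. Its codimension is $n-k$. Let $\kappa(p)$ be the largest speed of a root along unit tangent vectors to $\mathcal F_\ell$ at $p$. Let $\delta(p)$ be the distance to the other factorization manifolds of codimension at least $n-k$. As before, we truncate these so that $\kappa(p)\ge1\ge\delta(p)$.

**Theorem 2.** *Let $n\ge2$ and $\|p\|=1$. Then*

$$\kappa(p)\le(n/\delta(p))^{C\log^4n}\qquad\text{and}\qquad1/\delta(p)\le(n\kappa(p))^{C\log^2n}.$$

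*If $\|\tilde p-p\|\le\eta\le(\delta(p)/n)^{C\log^4n}$, then $\tilde p$ has a unique nearest point on $\mathcal F_\ell$. Given only rational $\tilde p$ and $\eta$, a deterministic polynomial-time algorithm returns $\ell$ and the roots of $p$ within $n^C\kappa(p)\eta$.*

**Proof.** Choose $x_*$ on the unit circle with $|p(x_*)|\ge\|p\|_\infty/2$. Such a point can be found by evaluating $\tilde p$ at $O(n)$ rational points of the circle. With $x=x_*+1/(4ny)$, define

$$h^\sharp(y)=\frac{y^nh(x)}{p(x_*)},\qquad N(y)=\max\Big(|y|,\Big|x_*y+\frac1{4n}\Big|\Big)^n,\qquad\chi=p^\sharp .$$

Then $\chi$ is monic, $\log N$ is $8n^2$-Lipschitz, and

$$\frac{|h^\sharp(y)|}{N(y)}=\frac{|h(x)|}{|p(x_*)|\max(1,|x|)^n}.$$

The supremum of this ratio is $\|h\|_\infty/|p(x_*)|$, so $u\le2$ everywhere. For $|y|\ge1$, Bernstein's inequality gives $|p(x)-p(x_*)|\le\frac14e^{1/4}\|p\|_\infty$. Hence $u\ge1/4$ there. Thus $N$ is a weight for $\chi$ with $\nu=8n^2+\nu_0$.

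By the maximum principle for $h^\sharp/\chi$ on $|y|\ge2$, the norm $\|h^\sharp\|_N$ is comparable to the supremum above. It is therefore within a factor $n^{O(1)}$ of $\|h\|$. The change of variable distorts small root displacements by at most $n^{O(1)}$. Rescaling a polynomial near $p$ to take the value $p(x_*)$ at $x_*$ increases its distance from $p$ by at most such a factor. So $\delta,\kappa$ agree with $\delta(p),\kappa(p)$ up to factors $n^{O(1)}$. Theorem 1 now gives everything except uniqueness.

Any nearest point to $\tilde p$ in the closure of $\mathcal F_\ell$ is within $2\eta$ of $p$. By Lemma 5(c), its transform is $\alpha G(z')$, where $(\alpha,z')$ lies in a polydisc of radius $n^{O(1)}\sqrt\eta$ about $(1,z)$. In particular the point belongs to $\mathcal F_\ell$. On this polydisc, the real Hessian of the squared distance to $\tilde p$ is at least $(n^C\kappa)^{-2}-n^C\sqrt\eta>0$. Hence the minimizer is unique. ∎

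### 6.2 The Jordan Canonical Form problem

Matrices carry the spectral norm, and singular values are listed in decreasing order. Let $n\ge2$ and let $A\in\mathbb C^{n\times n}$ be nonderogatory, meaning that it has one Jordan block for each of its $k$ eigenvalues. Its bundle has codimension $n-k$. Assume $\|A\|\le1$, and fix

$$0<\omega\le\min_x\sigma_{n-1}(xI-A).$$

The minimum on the right is the distance from $A$ to the derogatory matrices.

Define $\kappa(A)\ge1$ as in §6.1, using eigenvalues and tangent vectors to the bundle. Let $\delta(A)$ be the minimum of $\omega$ and the distance to the other bundles of codimension at least $n-k$.

**Theorem 3.** *With $\nu=\nu_0+\lceil n/\omega\rceil$,*

$$\kappa(A)\le(\nu/\delta(A))^{C\log^4\nu}\qquad\text{and}\qquad1/\delta(A)\le(\nu\kappa(A))^{C\log^2\nu}.$$

*Suppose $\|\tilde A-A\|\le\eta\le(\delta(A)/\nu)^{C\log^4\nu}$. Given rational $\tilde A,\eta,\omega$, a deterministic algorithm returns the Jordan structure of $A$ and its eigenvalues within $\nu^C\kappa(A)\eta$. It runs in time polynomial in $\nu$ and the input length.*

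**Proof.** Put $\chi=\det(xI-A)$, $W(x)=\operatorname{adj}(xI-A)$, and

$$N=\|W\|=\prod_{i<n}\sigma_i(xI-A).$$

Then $u=\sigma_n(xI-A)$, and $N$ is a weight. For $\|E\|\le1/\nu$,

$$|\det(xI-A-E)|\le\prod_i\big(\sigma_i(xI-A)+1/\nu\big)\le7eN\qquad\text{on }D(0,5).$$

By Cauchy's estimates, the first two derivatives of $E\mapsto\det(xI-A-E)$ are $O(\nu)$ and $O(\nu^2)$ on $\|E\|\le1/(2\nu)$. The derivative at zero is $-\mathcal T$, where $\mathcal TE=\operatorname{tr}(EW)$.

We claim that every $g\in\mathbb P_{n-1}$ equals $\mathcal TE$ for some $E$ with $\|E\|\le C\nu^2\|g\|_N$. Every functional on $\mathbb P_{n-1}$ has the form

$$\lambda(g)=\frac1{2\pi i}\oint_{|x|=2}\frac{Fg}{\chi}\,dx$$

with $F$ a polynomial, and $\lambda(\mathcal TE)=\operatorname{tr}(EF(A))$. By duality it suffices to prove

$$|\lambda(g)|\le C\nu^2\|F(A)\|\,\|g\|_N.\tag{8}$$

We use a $\bar\partial$ argument of the kind familiar from corona problems [8]. Put $Z=F(A)$. Using the Frobenius inner product, define the smooth function

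$$\hat F=\langle ZW,W\rangle/\langle W,W\rangle .$$

Then $|\hat F|\le\|Z\|$. The entries of $(Z-F(x)I)W$ are divisible by $\chi$, so $(\hat F-F)/\chi$ is smooth.

At a fixed $x$, write $W=N(vw^{\mathsf H}+W_1)$ with unit vectors $v,w$ and $\|W_1\|\le u/\omega$. Put $\alpha=w^{\mathsf H}Zw$. Applying $ZW=WZ$ to $w$ gives $\|Zv-\alpha v\|\le2\|Z\|u/\omega$. Therefore $\|ZW-\alpha W\|\le4\|Z\|Nu/\omega$. Also $\|W'\|\le e\nu N$ by Cauchy's estimate. The expression

$$\bar\partial\hat F=\frac{\langle ZW,W'\rangle\langle W,W\rangle-\langle ZW,W\rangle\langle W,W'\rangle}{\langle W,W\rangle^2}$$

is unchanged when $ZW$ is replaced by $ZW-\alpha W$. Hence $|\bar\partial\hat F|\le C\nu^2\|Z\|u$.

Now apply Stokes' theorem to $(\hat F-F)g/\chi$ on $D(0,2)$. Its $\bar\partial$-derivative is at most $C\nu^2\|Z\|\|g\|_N$, because $|g/\chi|\le\|g\|_N/u$. On the boundary, $|\hat Fg/\chi|\le\|Z\|\|g\|_N$. This proves (8).

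Thus $\mathcal T$ has a linear right inverse of norm $\nu^{O(1)}$. By the contraction principle, if $g\in\mathbb P_{n-1}$ and $\|g\|_N\le\nu^{-C}$, then $\chi+g$ is the characteristic polynomial of a matrix within $\nu^{O(1)}\|g\|_N$ of $A$. At distance less than $\omega$ from $A$, the bundles are exactly the preimages of the factorization manifolds. So $\delta(A),\kappa(A)$ agree with $\delta,\kappa$ up to factors $\nu^{O(1)}$. Apply Theorem 1 with $\tilde\chi=\det(xI-\tilde A)$ and with $\tilde N$ an approximation to $\|\operatorname{adj}(xI-\tilde A)\|$. ∎

## 7 Kahan's principle: Concluding remarks and an example

The Exchange Lemma need not reduce the number of distinct roots. The following result shows that no argument can always do so at comparable cost.

**Theorem 4.** *For every large $n$ there is $p\in\mathbb P_n$ with $\|p\|=1$ and $\kappa(p)\ge\exp(n^{1/17})$, such that every polynomial with fewer distinct roots is at distance at least $n^{-2}$.*

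*There is also a nonderogatory $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$ and $\kappa(A)\ge\exp(n^{1/17})$, at distance at least $n^{-C}$ from every bundle of higher codimension.*

**Proof.** Put $J=n^{1/8}$, $r=1-J/n$ and $q^*(x)=x^nq(1/x)$. Let $\Psi(0)=0$. For $k\ge1$, let

$$\Psi(k)=\max\{|q(r)q^*(r)|:\ \|q\|_\infty=1,\ q\text{ has at most }k\text{ distinct roots}\}.$$

We shall take an extremal polynomial at a jump of $\Psi$ and damp it away from $x=1$. For $0<\varepsilon\le1/2$ define

$$T_\varepsilon q(x)=\Big(\frac{1+\varepsilon x}{1+\varepsilon}\Big)^nq(y),\qquad y=\frac{x+\varepsilon}{1+\varepsilon x}.$$

This operator preserves multiplicities and commutes with $*$. For $|x|=1$ we have $|y|=1$ and $|y-1|\le|x-1|$, and the first factor has modulus at most $\exp(-cn\varepsilon|x-1|^2)$. At $x=r$ the first factor is at least $1-\varepsilon J$, and $r\le y\le\min(1,r+2\varepsilon J/n)$.

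*Step 1: $\Psi(k_0)\ge1/8$ for some $k_0=O(J^6)$.* Put $\tau=J^{-2}$ and $h=J^{-6}$. Let $\zeta_j$ be the roots of $1+x^n$. Move those with $|\zeta_j-1|\ge\tau$ along the circle toward $-1$ by at most $h$, symmetrically under conjugation, so that they occupy $O(1/h)$ points. The resulting monic polynomial $q_0=q_0^*$ has $k_0=O(n\tau+1/h)=O(J^6)$ distinct roots.

Put $b=hn\log n=J^2\log n$. The function $\phi=\log|q_0/(1+x^n)|$ is harmonic on $|x-1|<\tau/2$, and $\phi(\bar x)=\phi(x)$. Summing $O(h/|x-\zeta_j|)$ over the moved roots gives $|\phi|\le Cb$ there. For $|x|=1$ we also have

$$|q_0(x)|\le\prod_j\big(|(1+h)x-\zeta_j|+2h\big)\le e^{Cb}.$$

On $|x-1|\le\tau/4$, the first two derivatives of $\phi$ are $O(b/\tau)$ and $O(b/\tau^2)$. Its derivative along the circle vanishes at $1$. Combining these facts,

$$|q_0(x)|\le|q_0(1)|\exp(Cb\tau^{-2}|x-1|^2)\qquad(|x|=1).$$

Also $|q_0|\ge(\frac12-o(1))|q_0(1)|$ on $[r,1]$, since $bJ/(n\tau)\to0$.

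Take $\varepsilon=1/(10J)$. Then $n\varepsilon=J^7/10$ dominates $b\tau^{-2}=J^6\log n$. Hence $\|T_\varepsilon q_0\|_\infty=|q_0(1)|$, and $\Psi(k_0)\ge0.45^2-o(1)\ge1/8$.

*Step 2: the polynomial $p$.* Put $\beta=1/(8k_0)$. Choose $k\le k_0$ with $\Psi(k)-\Psi(k-1)\ge\beta$, and let $q$ attain $\Psi(k)$. Set $p=T_\varepsilon q$, now with $\varepsilon=\beta/(12J)$. Then $p$ has exactly $k$ distinct roots, $\|p\|_\infty\le1$, and

$$|p(x)|\le e^{-cJ}\qquad(|x|=1,\ |x-1|\ge1/8).\tag{9}$$

Bernstein's inequality gives $|p(r)|\ge|q(r)|-3\varepsilon J$, and likewise for $p^*$. Thus

$$|p(r)p^*(r)|\ge\Psi(k-1)+\beta/2.\tag{10}$$

If $\hat p$ has fewer distinct roots and $t=\|\hat p-p\|_\infty\le1$, then

$$\Psi(k-1)+\beta/2-2t\le|\hat p(r)\hat p^*(r)|\le\Psi(k-1)+3t .$$

So $t\ge\beta/10$, and $\|\hat p-p\|\ge cn^{-5/4}$. Normalizing $p$ can only increase this distance.

*Step 3: many distinct roots lie far from $1$.* By (10), both $|p(r)|$ and $|p^*(r)|$ are at least $1/n$. Let $z_1',\dots,z_n'$ be the roots, with those outside the unit circle reflected into the disc. On the circle, $|p|=\mathcal M\prod|x-z_j'|$, where $\mathcal M$ is the Mahler measure of $p$.

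The Poisson kernel at $r$ is at least $(1-r)/2$. The Green function of the disc at $(r,z)$ is at least $(1-r)(1-|z|)/8$. The Poisson–Jensen formula for $p$ and $p^*$ therefore gives

$$\log(1/\mathcal M)+\sum_j(1-|z_j'|)\le Cn\log n/J .$$

Let $q_1$ be monic with roots $z_j'/|z_j'|$, interpreted as $1$ when $z_j'=0$. For $|x|=1$ and $|z|\le1$ we have $|x-z/|z||\le2|x-z|/(1+|z|)$. Hence $\log\|q_1\|_\infty\le Cn\log n/J$.

The Erdős–Turán theorem [6], for a monic polynomial with all its roots on the circle, says that an arc of length $\alpha$ contains

$$\frac{n\alpha}{2\pi}+O\Big(\sqrt{n\log((n+1)\|q_1\|_\infty)}\Big)$$

of the roots. So every arc of length $C\sqrt{\log n/J}$ contains a root of $q_1$. Replacing $p$ by $p^*$ if necessary, we find $K=\lceil c\sqrt{J/\log n}\,\rceil$ distinct roots of $p$ with $|z|\le1$ and $|\arg z-\pi|\le1/10$. They lie in $D(-1/2,0.51)$.

*Step 4: the condition number.* Form $g$ as in (3) from these roots, with center $z=-1/2$. On the part of the circle where $|x-1|\le1/4$, we have $|pg|\le4n2^{-K}$.

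For the rest of the circle, Bernstein's inequality shows that $h_j=p/(x-z_j)$ has $\|h_j\|_\infty\le n$ and $\|h_j'\|_\infty\le n^2$. Let $t$ be the square root of the bound in (9). Each such $x$ is within $2t$ of a point of the circle whose distance from $z_j$ is at least $t$. Hence $|h_j(x)|\le t+2n^2t$.

Altogether $\|pg\|\le n^Ce^{-cK}$. The tangent vector $pg$ moves some root at speed at least $c/n$, and $\|p\|\ge n^{-2}$. After normalization, $\kappa(p)\ge n^{-C}e^{cK}\ge\exp(n^{1/17})$.

*Step 5: the matrix.* Write the normalized $p$ as $\sum a_jx^j$. Let $P(x)$ have rows $xe_i^{\mathsf T}-e_{i+1}^{\mathsf T}$ for $i<n$, and last row $(a_0,\dots,a_{n-2},a_{n-1}+a_nx)$. Then $\det P=p$.

Put $\rho=\max(1,|x|)$. The first $n-1$ rows have squared singular values $1+|x|^2-2|x|\cos(j\pi/n)$, $1\le j<n$, whose product is $\sum_{j=0}^{n-1}|x|^{2j}$. By interlacing, $\sigma_{n-1}(P)\ge c\rho/n$, and $\sigma_n(P)$ equals $|p|/\rho^{n-1}$ up to a factor $n^{O(1)}$.

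With $x_*$ and $y$ as in §6.1, we have $yP(x)=P(x_*)(yI-A_0)$ for a constant matrix $A_0$. The matrices $P(x_*)$, $P(x_*)^{-1}$ and $A_0$ have norms $n^{O(1)}$. Hence $\sigma_{n-1}(yI-A_0)\ge n^{-C}$ for all $y$. Moreover, on $|y|\le5\max(1,\|A_0\|)$, the weight of $A_0$ from §6.2 agrees with the weight of $p$ from §6.1 up to $n^{O(1)}$. The comparisons in the proofs of Theorems 2 and 3 transfer Steps 2 and 4 to $A=A_0/\max(1,\|A_0\|)$, with a loss of $n^{O(1)}$. ∎

By Theorem 2, the polynomial of Theorem 4 has $\delta(p)<\exp(-n^{1/18})$ for large $n$. So for every tolerance between $\exp(-n^{1/18})$ and $n^{-2}$, at least two manifolds of the highest available codimension lie within that tolerance of $p$. Stage I then has no unique answer, even on exact data.

The sensitivity of Godunov's matrix is explained in [15] by its proximity to more singular bundles. For simple eigenvalues, that explanation is justified by Wilkinson's theorem [13]. Theorem 4 shows that it cannot in general be repeated on a singular bundle. Theorems 2 and 3 give the replacement: large sensitivity along a manifold means that the manifold itself is hard to identify, and conversely.

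We have not determined whether the polylogarithmic exponents can be replaced by constants, and our results do not cover derogatory bundles. The grid in §5 was chosen for ease of proof, and the running time has not been optimized.

## References

1. A. Akinshin, G. Goldman and Y. Yomdin, *Geometry of error amplification in solving Prony system with near-colliding nodes*, arXiv:1701.04058.
2. D. Batenkov, G. Goldman and Y. Yomdin, *Super-resolution of near-colliding point sources*, arXiv:1904.09186.
3. M. J. Colbrook, *Schur decomposition with logarithmic precision in cubic time up to logarithmic factors*, arXiv:2611.29923.
4. J. W. Demmel, *On condition numbers and the distance to the nearest ill-posed problem*, Numer. Math. 51 (1987).
5. P. Dey, R. Kannan, N. Ryder and N. Srivastava, *Bit complexity of Jordan normal form and polynomial spectral factorization*, arXiv:2109.13956.
6. P. Erdős and P. Turán, *On the distribution of roots of polynomials*, Ann. of Math. 51 (1950).
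7. G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, Oxford University Press, Chapter XXI.
8. L. Hörmander, *Generators for some rings of analytic functions*, Bull. Amer. Math. Soc. 73 (1967).
9. W. Kahan, *Conserving confluence curbs ill-condition*, technical report, University of California, Berkeley, 1972.
10. P. Kravanja and M. Van Barel, *Computing the Zeros of Analytic Functions*, Lecture Notes in Math. 1727, Springer, 2000.
11. C. La Valle and J. Tonelli-Cueto, *Some lower bounds on the reach of an algebraic variety*, arXiv:2402.15649.
12. A. J. Mayo and A. C. Antoulas, *A framework for the solution of the generalized realization problem*, Linear Algebra Appl. 425 (2007).
13. J. H. Wilkinson, *Note on matrices with a very ill-conditioned eigenproblem*, Numer. Math. 19 (1972).
14. Z. Zeng, *Computing multiple roots of inexact polynomials*, Math. Comp. 74 (2005); arXiv:2301.07880.
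15. Z. Zeng, *Geometric modeling and regularization of algebraic problems*, arXiv preprint, 2021.
16. Z. Zeng and T.-Y. Li, *A numerical method for computing the Jordan Canonical Form*, arXiv:2103.02086.
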